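# Block-wise Minimizers of ReLU Denoising Autoencoders Arise from Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. [Zha+26] explain memorization and generalization in diffusion models through a theorem on two-layer ReLU denoising autoencoders. It states that, on separable data, some local minimizer has tied weights exponentially close to explicit principal-component blocks. **As printed, the theorem is false, so it cannot be proved at literal full strength.** We prove a corrected version by a short elementary argument, keeping the block formula and the exponential rate. One completed square solves the linear problem, and one union bound transfers the solution to the ReLU network. Four counterexamples show why the statement has to change.

## 1 Introduction

Diffusion models are trained to denoise. Sampling with the best denoiser for a finite dataset reproduces that dataset, yet trained networks often produce new samples. Zhang et al. [Zha+26] account for both behaviors with a two-layer ReLU denoising autoencoder (DAE). Their Theorem 3.1 assigns a block of neurons to each data cluster. The block stores a sample when the cluster is a single point, and learns principal components when the cluster is well sampled.

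Their argument, the only one we know of, freezes the ReLU masks and solves one linear autoencoder per cluster. It uses a nuclear-norm reformulation, pinching, a Davis–Kahan bound, moments of rectified Gaussians, and a Hessian estimate. We keep the frozen masks and use none of these five tools.

**Summary of contributions.**

- **A short proof.** We bound the excess loss of a linear block below by three nonnegative terms. This one inequality gives both optimality and stability, even with repeated eigenvalues.
- **An explicit margin.** A Rayleigh quotient gives a margin that depends on neither the noise level nor the weight decay.
- **Limits of the original statement.** Separability need not give a margin, the prefactor is not universal, and encoder and decoder need not coincide exactly. With noise and several neurons per cluster, there may be no exact local minimizer exponentially close to the block formula.

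## 2 Problem Setup

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and all projectors are orthogonal.

**Model and training loss.** Write $V,W\in\mathbb R^{d\times p}$ for the decoder and encoder, called $W_2,W_1$ in [Zha+26]. For $\sigma,\lambda\ge0$, let

$$
\mathcal L(V,W)=\frac1n\sum_{i=1}^n\mathbb E_{\epsilon\sim\mathcal N(0,I)}\big\|V[W^\top(x_i+\sigma\epsilon)]_+-x_i\big\|^2+\lambda(\|V\|^2+\|W\|^2).
$$

**Data assumptions.** The samples form clusters $X_1,\dots,X_M$ with sizes $n_k$ and nonzero means $\bar x_k$. Put

$$
\hat x_k=\bar x_k/\|\bar x_k\|,\qquad b=\min_k\|\bar x_k\|,\qquad \rho=\max_i\|x_i\|.
$$

We assume *$(\alpha,\beta)$-separability* with $0\le\alpha<1$ and $-1\le\beta<0$:

$$
\|x-\bar x_k\|\le\alpha\|\bar x_k\|\quad(x\in X_k),\qquad \hat x_k^\top\hat x_l\le\beta\quad(k\ne l).
$$

For $M=1$ the second condition is empty, and we take $\beta=-1$.

**Block solutions.** Split the columns of $V,W$ into blocks $V_k,W_k$ of widths $p_k\ge1$. Let $g_{k,1}\ge g_{k,2}\ge\cdots$ be the eigenvalues of $G_k=X_kX_k^\top$. As in [Zha+26], assume $n\lambda<g_{k,p_k}$. A *block solution* is a matrix $Z=(Z_1,\dots,Z_M)$ with

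$$
Z_k=U_k\operatorname{diag}(s_{k,1},\dots,s_{k,p_k})\,O_k^\top,\qquad
s_{k,i}=\sqrt{\frac{g_{k,i}-n\lambda}{g_{k,i}+n_k\sigma^2}}. \tag{1}
$$

Here $U_k=(u_{k,1},\dots,u_{k,p_k})$ is any choice of orthonormal leading eigenvectors, and $O_k$ is orthogonal. Every column of $Z$ has norm in $[s,1]$, where $s=\min_{k,i}s_{k,i}$.

**The original claim** [Zha+26, Theorem 3.1] is that $\mathcal L$ has a local minimizer $V=W=Z+R$, where $Z$ is a block solution and $\|R\|^2\le Ce^{-c\gamma^2/\sigma^2}$. The constants $C,c$ are universal, and separability supplies the margin $\gamma>0$. At $\sigma=0$, such exponentials are read as $0$.

## 3 Main Theorems

We first name the sign pattern on which the argument rests.

**Definition 3.1 (Margin).** A block solution has *margin* $\gamma>0$ if, for every $k$ and every column $z$ of $Z_k$,

$$
z^\top x\ge\gamma\|z\|\quad(x\in X_k),\qquad z^\top x\le-\gamma\|z\|\quad(x\in X_l,\ l\ne k).
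$$

Since $\|z\|\le1$, this follows from the sign pattern asserted in Step (1) of the original proof. Note that $\gamma\le\rho$.

**Theorem 3.1 (Block-wise Structure, Corrected).** *Let $Z$ be a block solution with margin $\gamma$. Set*

$$
\delta=\frac{\gamma s}{3\rho},\qquad
\mathcal B=\{(V,W):\|V-Z\|\le\delta,\ \|W-Z\|\le\delta\},\qquad
\eta=9p^{5/2}(\rho+\sigma)^2e^{-\gamma^2/(16\sigma^2)}.
$$

*There are $C,\sigma_0>0$, depending only on the data, the widths, $\lambda$ and $\gamma$, such that the following hold.*

*(i) **Minimality.** $\mathcal L(Z,Z)\le\min_{\mathcal B}\mathcal L+2\eta$. In particular, $(Z,Z)$ is an exact local minimizer when $\sigma=0$.*

*(ii) **Residual.** Let $\sigma>0$, and let $(V,W)\in\mathcal B$ satisfy $\mathcal L(V,W)\le\mathcal L(Z,Z)$. If $\lambda=0$, assume also that the pair is balanced, meaning $V_k^\top V_k=W_k^\top W_k$ for all $k$. Then some block solution $Z'$ satisfies*

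$$
\|V-Z'\|^2+\|W-Z'\|^2\le Ce^{-\gamma^2/(32\sigma^2)}. \tag{2}
$$

*(iii) **Exact minimizers with noise.** Suppose every $p_k=1$, and either $\lambda>0$ or $\sigma\le\sigma_0$. Then $\mathcal L$ has an unconstrained local minimizer satisfying (2) with $Z'=Z$. So does the tied loss $W\mapsto\mathcal L(W,W)$.*

**Remarks.** The proof is in Appendix A.4.

- Minimizing $\mathcal L$ over the tied pairs in $\mathcal B$ gives weights $V=W=Z'+R$ of the originally claimed form, by (ii). By (i), they are within $2\eta$ of optimal among all pairs in $\mathcal B$.
- The radius $\delta$ stays bounded away from zero as $\sigma\to0$, while $\eta$ vanishes exponentially.
- The loss comparison in [Zha+26, Appendix C.2] has an extra error term $\delta/\gamma$. Ours does not, which is why (2) is purely exponential.

**Proposition 3.2 (Margin from Separability).** *Let $\kappa=\max_{k\ne l}\|(u_{k,2},\dots,u_{k,p_k})^\top\hat x_l\|$, with empty expressions equal to $0$. If*

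$$
\gamma:=b\Big(\frac{|\beta|}{\sqrt{\max_kp_k}}-\kappa-3\alpha\Big)>0,
$$

*then some block solution has margin $\gamma$.*

The proof is in Appendix A.3. We now specialize to the two regimes of [Zha+26].

### 3.1 Case 1: Memorization with One Neuron per Cluster

If every $p_k=1$, then $\kappa=0$. Separability with $3\alpha<|\beta|$ therefore suffices, and part (iii) applies with $\gamma=b(|\beta|-3\alpha)$. For singleton clusters, the $i$-th column of $Z$ is a positive multiple of $x_i$, so the local minimizer stores the training set.

### 3.2 Case 2: Generalization with Wider Blocks

For wider blocks, $\kappa$ measures how far the secondary principal directions of one cluster point toward the others. When $\kappa$ and $\alpha$ are small, parts (i) and (ii) apply. The best tied weights in $\mathcal B$ then consist of the shrunken principal components of each cluster, up to an exponentially small residual.

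## 4 Implications for the Original Statement

Theorem 3.1 departs from the original claim in four ways. Each is needed, and each example below refutes the original claim on its own.

**Proposition 4.1 (Counterexamples).** *Fix a sufficiently small $a>0$.*

*(a) **The margin hypothesis cannot be dropped.** Take three unit vectors $\bar x_k\in\mathbb R^2$ at mutual angles $120^\circ$, with unit normals $\bar x_k^\perp$. Let $X_k=\{\bar x_k\pm a\bar x_k^\perp\}$, $p_k=2$ and $\sigma=\lambda=0$. No block solution gives a local minimizer $(Z,Z)$.*

*(b) **The prefactor is not universal.** Let $d=1$ and $X_1=\{1\}$, and let $X_2$ consist of $n_2$ copies of $-1$. Take $p_1=p_2=1$, $\lambda=0$ and any $0<\sigma\le1/2$. For large $n_2$, no local minimizer has both $V$ and $W$ within $0.1$ of a common block solution.*

*(c) **Exact tying fails.** Let $M=p=1$ and $X_1=\{(1,0),(1,a)\}$. For every $\sigma>0$ and every admissible $\lambda$, no local minimizer of $\mathcal L$ has $V=W$.*

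*(d) **Exact minimality fails for wider blocks.** Let $M=1$, $p=2$, $\lambda=0$ and $X_1=\{(1,\pm a)\}$. Along no sequence $\sigma\downarrow0$ are there critical points $(V,W)$ and block solutions $Z$ with $\|V-Z\|+\|W-Z\|=o(\sigma^2)$.*

**Remarks.** The proof is in Appendix A.5 and is not needed for Theorem 3.1. In (b)–(d), Proposition 3.2 provides a margin independent of $\sigma$ and $n_2$.

Examples (a) and (d) correspond to two steps of the original proof. Its Step (1) bounds $\langle u,\bar x_k\rangle$ by a negative number for every unit vector $u$ in a subspace, which cannot hold for both $u$ and $-u$. Its Step (4) asserts strong convexity, although the frozen loss is constant under rotations of $O_k$.

## 5 Related Works

### 5.1 ReLU Denoisers

The model, formula (1), the frozen masks, and the idea of rotating a block so that its neurons share the cluster direction equally all come from [Zha+26]. Fixed activation patterns appear earlier, for example in [LvB18]. The complementary question of training dynamics is studied in [WC26] for a softmax model.

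### 5.2 Linear Autoencoders and Low-Rank Factorization

Kunin et al. [KBGS19] solve the linear autoencoder with either the noise penalty or weight decay. They write weight decay as a multiple of $\|V-W\|^2$ plus a trace. Lemma A.1 modifies this by truncating the spectrum at $n\lambda$, and then uses the classical projector proof of the Eckart–Young theorem [EY36]. Its trace term is a form of the curvature bound of [VL13].

Lemma A.2 is a version of the stacking and Procrustes estimates of [TBS+16, GJZ17], reproved here. Deducing stability of minimizers from a growth bound is standard [BS00].

## 6 Discussion

The mechanism proposed in [Zha+26] holds whenever the block solution has a margin, and its proof needs only elementary linear algebra and a Gaussian tail bound. Exact local minimality is more delicate, because exponentially small terms govern the loss along the symmetries of the linear problem.

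We leave exact existence undecided in two cases. One is wider blocks with $\sigma,\lambda>0$, since example (d) has $\lambda=0$. The other is single-neuron blocks with $\lambda=0$ and $\sigma>\sigma_0$. Parts (i) and (ii) hold in both.

## A Deferred Proofs

### A.1 Proof of Lemma A.1

Fix a cluster and drop its index. Put $q=p_k$, $\mu=n\lambda$ and $\nu=n_k\sigma^2$. For $V,W\in\mathbb R^{d\times q}$, define

$$
\ell(V,W)=\|VW^\top X-X\|^2+\nu\|VW^\top\|^2+\mu(\|V\|^2+\|W\|^2).
$$

Work in an eigenbasis of $G$ that begins with the columns of $U$, and let $\Pi=UU^\top$. Set $H=(G+\nu I)^{1/2}$ and $T=\operatorname{diag}(t_i)$, where $t_i=(g_i-\mu)/\sqrt{g_i+\nu}$ if $g_i>\mu$ and $t_i=0$ otherwise. The $t_i$ are nonincreasing, and $t_i=t_q$ only if $g_i=g_q$.

**Lemma A.1 (Completing the Square).** *For all $V,W$ and every rank-$q$ projector $P$ with $PV=V$,*

$$
\ell(V,W)-\ell(Z,Z)\ \ge\ \|VW^\top H-PT\|^2+\sum_i|t_i^2-t_q^2|\,|\Pi_{ii}-P_{ii}|+\frac\mu2\|V-W\|^2. \tag{3}
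$$

*Proof.* The matrix $N=G-TH$ has eigenvalues $\min(g_i,\mu)\in[0,\mu]$. Expanding $\ell$ and using $PV=V$ gives

$$
\ell(V,W)=\operatorname{tr}G-\operatorname{tr}(PT^2)+\|VW^\top H-PT\|^2+Q,
$$

where $Q=\mu(\|V\|^2+\|W\|^2)-2\langle V,NW\rangle$. Since

$$
4\langle V,NW\rangle\le\langle V+W,N(V+W)\rangle\le\mu\|V+W\|^2,
$$

we have $Q\ge\frac\mu2\|V-W\|^2$.

By (1), $ZZ^\top H=\Pi T$ and $NZ=\mu Z$. Hence $\ell(Z,Z)=\operatorname{tr}G-\operatorname{tr}(\Pi T^2)$. Finally, $\operatorname{tr}\Pi=\operatorname{tr}P$ gives

$$
\operatorname{tr}\big((\Pi-P)T^2\big)=\sum_i(t_i^2-t_q^2)(\Pi_{ii}-P_{ii}),
$$

and every summand is nonnegative because $0\le P_{ii}\le1$. ∎

### A.2 Proof of Lemma A.2

**Lemma A.2 (From Products to Factors).** *Let $V,W,Z\in\mathbb R^{d\times q}$ with $Z^\top Z\succeq s^2I$. For some orthogonal $O$,*

$$
s^2\big(\|V-ZO\|^2+\|W-ZO\|^2\big)\le4\|VW^\top-ZZ^\top\|^2+\|V^\top V-W^\top W\|^2.
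$$

*Proof.* By polar decomposition, replace $Z$ by some $ZO$ so that $Z^\top(V+W)$ is symmetric positive semidefinite. Put $Y=\binom VW$, $Y_0=\binom ZZ$, $S=Y+Y_0$ and $D=Y-Y_0$. Then $D^\top S$ is symmetric and $S^\top S\succeq2s^2I$, so

$$
\|YY^\top-Y_0Y_0^\top\|^2=\tfrac14\|SD^\top+DS^\top\|^2=\tfrac12\|SD^\top\|^2+\tfrac12\|D^\top S\|^2\ge s^2\|D\|^2.
$$

Expanding shows that the leftmost expression equals the right side of the lemma minus $2\|Z^\top(V-W)\|^2$. ∎

### A.3 Proof of Proposition 3.2

Let $u$ be a top unit eigenvector of $G_k$, signed so that $u^\top\hat x_k\ge0$. Since $G_k=n_k\bar x_k\bar x_k^\top+\sum_{x\in X_k}(x-\bar x_k)(x-\bar x_k)^\top$, separability alone gives

$$
1\le\frac{\hat x_k^\top G_k\hat x_k}{n_k\|\bar x_k\|^2}\le\frac{u^\top G_ku}{n_k\|\bar x_k\|^2}\le(u^\top\hat x_k)^2+\alpha^2. \tag{4}
$$

Thus $u^\top\hat x_k\ge1-\alpha^2$, and $\|u-\hat x_k\|\le\sqrt2\,\alpha$.

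Choose $O_k$ with first column $\mathbf 1/\sqrt{p_k}$. Each column of $Z_k$ is then $z=s_{k,1}u/\sqrt{p_k}+z'$, where $z'\in\operatorname{span}(u_{k,2},\dots,u_{k,p_k})$ and $\|z'\|\le\|z\|\le s_{k,1}$. Therefore

$$
\begin{aligned}
z^\top x&\ge s_{k,1}\|\bar x_k\|\big(1/\sqrt{p_k}-\sqrt2\alpha-\alpha\big)\ge\gamma\|z\| &&(x\in X_k),\\
z^\top x&\le s_{k,1}\|\bar x_l\|\big((\beta+\sqrt2\alpha)/\sqrt{p_k}+\kappa+\alpha\big)\le-\gamma\|z\| &&(x\in X_l,\ l\ne k).
\end{aligned}
$$

This is the required margin. ∎

### A.4 Proof of Theorem 3.1

**(0) Idea.** Replace the ReLU by the mask that keeps exactly block $k$ on cluster $k$. The loss becomes $\mathcal L_0=\frac1n\sum_k\ell_k(V_k,W_k)$, which $(Z,Z)$ minimizes by Lemma A.1. The two networks differ only when the noise flips a sign.

**(1) Minimality.** Let $(V,W)\in\mathcal B$, and let $w,z$ be corresponding columns of $W,Z$. Then $\|w-z\|\le\gamma\|z\|/(3\rho)\le\|z\|/3$. So for each sample $x$, the number $w^\top x$ has the sign of $z^\top x$, and

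$$
|w^\top x|\ge\tfrac23\gamma\|z\|\ge\tfrac12\gamma\|w\|.
$$

By a union bound, the two networks agree at $y=x+\sigma\epsilon$ outside an event of probability at most $pe^{-\gamma^2/(8\sigma^2)}$.

Both reconstruction errors have norm at most $\xi=\|V\|\,\|W^\top y\|+\rho$. From $\|V\|,\|W\|\le\frac43\sqrt p$ and $\mathbb E\|W^\top\epsilon\|^4\le3\|W\|^4$, we get $(\mathbb E\xi^4)^{1/4}\le3p(\rho+\sigma)$. Cauchy–Schwarz now gives

$$
|\mathcal L-\mathcal L_0|\le9p^2(\rho+\sigma)^2\sqrt{pe^{-\gamma^2/(8\sigma^2)}}=\eta\qquad\text{on }\mathcal B. \tag{5}
$$

Since $(Z,Z)$ minimizes $\mathcal L_0$, this proves (i).

**(2) Residual.** For $\sigma>\gamma$, take $Z'=Z$ and $C\ge1$. Now let $0<\sigma\le\gamma$, and let $\lesssim$ hide constants of the kind allowed for $C$. By continuity on $\sigma\in[0,\gamma]$, the numbers $s$, $\delta$ and all nonzero $|t_i^2-t_q^2|$ are bounded away from zero.

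Fix a block and drop its index. By (5), each term on the right of (3) is at most $2n\eta$. In particular,

$$
\omega:=\sum_{i:\,g_i\ne g_q}|\Pi_{ii}-P_{ii}|\lesssim\eta.
$$

We claim that some projector $\Pi'$ onto $q$ leading eigenvectors has $\|P-\Pi'\|^2\le2\omega$. Let $F_+,F_0,F_-$ be the spectral projectors of $G$ for eigenvalues above, equal to, and below $g_q$, and let $q_0=q-\operatorname{rank}F_+$. By counting dimensions, choose rank-$q_0$ projectors $P'\preceq P$ with $F_+P'=0$, and $F'\preceq F_0$ with $F'P'=F_0P'$. Then $\Pi'=F_++F'$ satisfies

$$
\operatorname{tr}(P\Pi')\ge\operatorname{tr}(PF_+)+\operatorname{tr}(P'F_0)\ge\operatorname{tr}(PF_+)+q_0-\operatorname{tr}(PF_-)=q-\omega,
$$

which proves the claim.

Build $Z'$ from $\Pi'$ by (1), so that $Z'Z'^\top H=\Pi'T$. Since $H\succeq\sigma I$,

$$
\sigma\|VW^\top-Z'Z'^\top\|\le\|VW^\top H-PT\|+t_1\|P-\Pi'\|\lesssim\sqrt\eta.
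$$

Also $\|V^\top V-W^\top W\|\lesssim\sqrt\eta$. This follows from the last term of (3) if $\lambda>0$, and from balance if $\lambda=0$. After rotating $Z'$, Lemma A.2 gives

$$
\|V-Z'\|^2+\|W-Z'\|^2\lesssim\eta/\sigma^2\lesssim e^{-\gamma^2/(32\sigma^2)}.
$$

Summing over blocks proves (ii).

**(3) Exact minimizers.** Let every $p_k=1$. By (i), we may assume $\sigma>0$. By (4), no top eigenvector of $G_k$ is orthogonal to $\hat x_k$, so the top eigenvalue is simple and $Z'_k=\pm Z_k$. As $\delta\le\|Z_k\|/3$, the plus sign is the closer one. We may therefore take $Z'=Z$ in (2).

Minimize $\mathcal L$ over the compact set of balanced pairs in $\mathcal B$. The minimizer satisfies (2), so it is interior to $\mathcal B$ for $\sigma\le\sigma_0$, with $\sigma_0$ small enough. Consider the rescaling

$$
(V_k,W_k)\mapsto(V_k/c_k,\ c_kW_k),\qquad c_k=\sqrt{\|V_k\|/\|W_k\|}.
$$

It is continuous near the minimizer and fixes it. It also produces balanced pairs, preserves the network function, and does not increase the penalty. Hence the minimizer is an unconstrained local minimizer. For the tied loss, minimize over tied pairs instead; no rescaling is needed.

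If $\sigma>\sigma_0$ and $\lambda>0$, take a global minimizer of either loss. It has $\lambda(\|V\|^2+\|W\|^2)\le\mathcal L(0,0)\le\rho^2$, so (2) holds after enlarging $C$. ∎

### A.5 Proof of Proposition 4.1

For $\sigma>0$, dominated convergence lets us differentiate $\mathcal L$ under the expectation wherever $W$ has no zero column.

**(a) Margin.** Here each $Z_k$ is an orthogonal $2\times2$ matrix. For a unit vector $z$, put $\psi(z)=\sum_j[z^\top\bar x_j]_+^2$. The three numbers $z^\top\bar x_j$ sum to $0$, and their squares sum to $3/2$. At most two are positive, so

$$
\tfrac32-\psi(z)\le\Big(\sum_j[z^\top\bar x_j]_+\Big)^2\le2\psi(z).
$$

Thus $\psi(z)\ge1/2$, with equality only if $z=-\bar x_j$ for some $j$. No two such vectors are orthogonal. By compactness, the sum of $\psi$ over the six columns of $Z$ exceeds $3$ by a fixed amount.

Let $f(x)=Z[Z^\top x]_+$. For small $a$, it follows that $\sum_x\langle f(x),x\rangle>\sum_x\|x\|^2$ for every $Z$. Hence

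$$
\frac{d}{d\tau}\mathcal L(\tau Z,Z)\Big|_{\tau=1}=\frac2n\sum_x\langle f(x)-x,f(x)\rangle\ge\frac2n\sum_x\langle f(x)-x,x\rangle>0.
$$

**(b) Prefactor.** A block solution has entries $\pm(1+\sigma^2)^{-1/2}$, so a pair within $0.1$ of it has $V_kW_k>0.6$ for both $k$. The network is linear on each half-line. At a local minimizer, its slope must equal the least-squares slope on any half-line where a neuron is active.

Put $\xi=1+\sigma\epsilon$. On the positive half-line, the least-squares slope has the sign of $\mathbb E[\xi]_+-n_2\mathbb E[-\xi]_+$, which is negative for large $n_2$. So both neurons are active on the negative half-line, giving a slope above $1.2$. But the least-squares slope there is at most

$$
\frac{\mathbb E[\xi]_+}{\mathbb E([\xi]_+^2)}\le\frac1{\mathbb E[\xi]_+}\le1.
$$

**(c) Tying.** The origin is not a local minimizer. Indeed, the top eigenvector $u_1$ can be signed so that both $u_1^\top x_i>0$, and then

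$$
\mathcal L(\tau u_1,\tau u_1)-\mathcal L(0,0)\le-2\tau^2(g_1/n-\lambda)+\mathcal O(\tau^4)\qquad(\tau\downarrow0).
$$

Suppose $V=W=w\ne0$ is critical. Take a unit vector $u\perp w$, and put $c_i=u^\top x_i$, $\theta_i=w^\top x_i/(\sigma\|w\|)$ and $h_i=[w^\top(x_i+\sigma\epsilon)]_+$. Let $\phi,\Phi$ be the standard normal density and distribution function. Since $u^\top\epsilon$ and $w^\top\epsilon$ are independent, the derivatives in $V$ and $W$ along $u$ give

$$
\sum_ic_i\,\mathbb Eh_i=0,\qquad \sum_ic_i\big(\|w\|^2\,\mathbb Eh_i-w^\top x_i\,\Phi(\theta_i)\big)=0.
$$

Substituting $\mathbb Eh_i=\sigma\|w\|(\theta_i\Phi(\theta_i)+\phi(\theta_i))$ yields

$$
\sum_ic_i\theta_i\Phi(\theta_i)=\sum_ic_i\phi(\theta_i)=0.
$$

As $(c_1,c_2)\ne0$, the function $\theta\Phi(\theta)/\phi(\theta)$ takes the same value at $\theta_1$ and $\theta_2$. Its derivative is $\mathbb E([\theta+\epsilon_1]_+^2)/\phi(\theta)>0$. So $\theta_1=\theta_2$, and then $c_1=-c_2$. This forces $\|x_1\|=\|x_2\|$, which is false.

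**(d) Exact minimality.** Suppose such a sequence exists. Let $\mathbb E$ and $\mathbb P$ cover both the choice of sample $x$ and the noise. With $\Sigma=\operatorname{diag}(1,a^2)$, we have $Z=(I+\sigma^2\Sigma^{-1})^{-1/2}O^\top$. Pass to a subsequence with $O\to\Omega$, and put

$$
K=\Omega\Sigma^{-1}\Omega^\top,\qquad m=W^\top x,\qquad \zeta=W^\top(x+\sigma\epsilon),\qquad h=[\zeta]_+.
$$

Both $V^\top V$ and $W^\top W$ equal $I-\sigma^2K+o(\sigma^2)$, and $V^\top x=m+o(\sigma^2)$. Therefore

$$
r:=V^\top(Vh-x)=h-m-\sigma^2Kh+o(\sigma^2)(1+\|h\|). \tag{6}
$$

Stationarity in $V$ and in $W$ gives, respectively,

$$
\mathbb E[rh^\top]=0,\qquad \mathbb E[r_j\mathbf 1_{\zeta_j>0}\,\zeta]=0\quad(j=1,2). \tag{7}
$$

*First, $m_j/\sigma\to+\infty$ for both neurons and both samples.* The limit of the first equation in (7) is $\sum_x[-\Omega x]_+[\Omega x]_+^\top=0$. So each $\Omega x$ lies in $\mathbb R_{\ge0}^2$ or in $\mathbb R_{\le0}^2$. The two samples have positive inner product, so the quadrant is the same for both.

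Gaussian integration by parts gives $\mathbb E[(h_j-m_j)h_j]=\sigma^2(W^\top W)_{jj}\,\mathbb P(\zeta_j>0)$. By (6) and (7),

$$
\mathbb P(\zeta_j>0)\to\big(K\,\mathbb E\big[[\Omega x]_+[\Omega x]_+^\top\big]\big)_{jj}.
$$

In the negative quadrant this limit is $0$, so every $m_j/\sigma\to-\infty$. Then $V^\top x<0$ entrywise, and $\mathbb E[r^\top h]=\mathbb E\|Vh\|^2-\mathbb E[x^\top Vh]>0$, contradicting (7). In the positive quadrant the limit is $1$, which proves the assertion.

*Second, the rare sign flips cannot balance.* Label the neurons so that $\mathbb P(\zeta_1<0)\ge\mathbb P(\zeta_2<0)$. By (7), $\mathbb E[r_1\zeta_2\mathbf 1_{\zeta_j>0}]=0$ for both $j$, so

$$
\mathbb E[r_1\zeta_2\mathbf 1_{\zeta_1<0}]=\mathbb E[r_1\zeta_2\mathbf 1_{\zeta_2<0}]. \tag{8}
$$

Condition on the sample and on $\zeta_j<0$. Since $m_j>0$, the density of $|\zeta_j|$ is a half-normal density times a decreasing function, so $\zeta_j=\mathcal O(\sigma)$ in $L^2$. For the other index $j'$, the difference $\zeta_{j'}-m_{j'}$ is $\mathcal O(\sigma^2)(\zeta_j-m_j)$ plus an independent centered Gaussian of variance $\mathcal O(\sigma^2)$. It is therefore also $\mathcal O(\sigma)$ in $L^2$. Now apply (6):

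- Given $\zeta_1<0$, the mean of $r_1\zeta_2$ is $-m_1(m_2+\mathcal O(\sigma))+\mathcal O(\sigma^2)$.
- Given $\zeta_2<0$, it is $\mathcal O(\sigma^2)$, because $|h_1-m_1|\le|\zeta_1-m_1|$.

Divide (8) by $\sigma^2\,\mathbb P(\zeta_1<0)$. The left side tends to $-\infty$ while the right side stays bounded, a contradiction. ∎
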